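# The Price of Universal Switching in Zero-Delay Quantization of Reactive Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-rate zero-delay codes that compete with the best sequence of quantizers having $r$ switches, for all $r$ at once, when each sample may depend on earlier reconstructions. The horizon $n$ is known, the number of levels $M\ge2$ is fixed, and the encoder and decoder share randomness that is hidden from the source. Let $R_r$ be the worst-case expected excess loss on the realized samples. We show that no code is nearly optimal for every $r$, and we determine the trade-off. For vector quantizers on $[0,1]^d$ under square error, in any fixed dimension, it is $R_r\approx R_0+n\min\{1,(r+1)/R_0\}^{(d+3)/(2d+3)}$, up to a factor $n^{o(1)}$. For the worst class of $m\ge3$ quantizers under bounded loss, it is $R_r\approx R_0+n\min\{1,m(r+1)/R_0\}$, up to a factor $O(\ln^6n)$. No computational efficiency is claimed.**

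***Index Terms*—Adaptive adversary, quantization, randomized, switching, universal, zero-delay coding.**

## I. Introduction

A randomized switching algorithm picks one of several strategies at each time and is judged against the best piecewise constant choice in hindsight. Kozat and Singer [1] gave such an algorithm for arbitrary bounded losses. Their motivating application is zero-delay quantization, where the decoder must learn the selection through the channel that carries the data. Their goal is universality: one algorithm should serve for every number of switches. We ask whether this is possible when the input of the quantizer reacts to its output, as it does in predictive coding and quantized control.

Let $l(y,\hat y)\in[0,1]$ be a loss. A *codebook* is a tuple $c=(c_1,\dots,c_M)$ of reconstructions, and $\ell(y,c)=\min_s l(y,c_s)$. A *code* uses a random key $W$ known to both terminals. At time $t$, the encoder sends $S[t]\in\{1,\dots,M\}$, a function of $W,y[1],\dots,y[t]$. The decoder outputs $\hat y[t]$, a function of $W,S[1],\dots,S[t]$.

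A *reactive source* knows the code. It chooses $y[t]$ from $\hat y[1],\dots,\hat y[t-1]$ and its own randomness, which is independent of $W$. For a class $\mathcal Q$ of codebooks, define

$$R_r=\sup_{\text{sources}}E\Big[\sum_{t=1}^n l(y[t],\hat y[t])-\min\sum_{t=1}^n\ell(y[t],c[t])\Big],$$

where the minimum is over sequences in $\mathcal Q$ with at most $r$ switches. The comparison uses the samples that occurred, not those another quantizer would have provoked.

We treat two cases.

- In the *finite case*, $|\mathcal Q|=m$.
- In the *vector case*, samples and reconstructions lie in $[0,1]^d$, $l(y,\hat y)=|y-\hat y|^2/d$, and $\mathcal Q$ contains all codebooks. We put $\theta_d=(d+3)/(2d+3)$.

Theorems 1 and 2 identify the best achievable profiles $(R_0,R_1,\dots)$ for the worst finite class with $m\ge3$ and for the vector case. They are, respectively,

$$R_r\approx R_0+n\min\Big\{1,\frac{m(r+1)}{R_0}\Big\},\qquad R_r\approx R_0+n\min\Big\{1,\frac{r+1}{R_0}\Big\}^{\theta_d}.\tag{1}$$

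For fixed $M$ and $d$, the first is tight up to $O(\ln^6n)$ and the second up to $n^{o(1)}$. To the same precision, the minimax values for a known $r$ are therefore

$$\min\{n,\sqrt{nm(r+1)}\}\qquad\text{and}\qquad n^{\frac{2d+3}{3d+6}}(r+1)^{\frac{d+3}{3d+6}}.$$

These values cannot be attained simultaneously. For a certain class of three quantizers, every code with $R_0=O(\sqrt n)$ has *linear* redundancy against $\sqrt n$ switches. A code tuned to $\sqrt n$ switches has redundancy about $n^{3/4}$.

Prediction has no such obstruction. The tuned learning rates in [1], [2] depend on $r$, but the algorithm of [3] is order-optimal for all $r$. For sequences fixed in advance, adaptation up to logarithms remains possible when changes of selection are charged [4].

Zero-delay coding of fixed sequences began with Linder and Lugosi [5], who obtained redundancy $n^{4/5}$ for scalar quantizers, up to logarithms. Weissman and Merhav [6] reached $n^{2/3}$, György *et al.* [7] treated switching, and György and Neu [8] reached $\sqrt n$. The faster schemes hold one quantizer for long stretches, which a reactive source can exploit. Forwarding a random subsample does work against reactive sources and gives order $n^{2/3}$ for $r=0$, up to logarithms [9], [10]. Our exponent is smaller in every dimension. The closest analog of (1) that we know is the impossibility of adapting to the number of switches in bandits with an adaptive adversary [11]. Here, however, the encoder sees every loss.

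We borrow several tools. Our acceptance test adapts the shrinking dartboard [12], applied to a hidden list of future selections. Sending the index of a shared sample is standard channel simulation [13], and signaling by a reserved word follows [8]. Gains made during trends pay for other costs in [10], [14]. Our summaries of samples follow the approximation of zonoids by zonotopes [15], [16].

Section II gives the code and its guarantee. Section III proves that no code does substantially better.

## II. Randomized Algorithm

Assume for now that $\mathcal Q$ is finite and $n\ge2$. For a distribution $q$, write $\langle q,f\rangle$ for the mean of $f$ and $\|f\|_q^2=\langle q,f^2\rangle$, and let $\chi^2(p\|q)=\|p/q-1\|_q^2$. Fix a power of two $B\le n$ and put

$$\Lambda=100\lceil\log_2n\rceil,\qquad K=\Lambda2^J,\qquad\kappa=\frac1{K\Lambda^4},\qquad\eta=\frac\kappa4,$$

where $J\ge0$ is the least integer with $BK\ge n$. Then $BK\le\Lambda n$ and $J\le\Lambda/100$.

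In a *data slot*, the encoder sends the index of the best codeword in an agreed codebook. All other slots are *control slots*. Their samples are ignored, and each is charged loss one. The code runs for $B$ blocks of $K$ data slots. For the analysis, we complete the run after time $n$ with dummy samples of zero loss. The loss of $c$ on the data slots of a block is denoted by $L(c)$.

We use three primitives.

*Sketch.* A $(b,\sigma)$-sketch for length $T$ randomly maps up to $T$ samples to $b$ bits. The bits determine estimates $\hat L(c)$ of the total losses $L(c)$, with $Ee^{\lambda(\hat L(c)-L(c))}\le e^{\lambda^2\sigma^2}$ for all $c$ and all real $\lambda$.

*Test.* The $(P,P',a)$-test accepts a list $A$ with probability $\min\{1,e^{-a}P'(A)/P(A)\}$.

*Transmission.* Suppose both terminals know $\hat q$. To *transmit $k$ entries with law $p$*, they read fresh independent candidates with law $\hat q^{\otimes k}$ from the key. The encoder applies the $(\hat q^{\otimes k},p^{\otimes k},k\chi^2(p\|\hat q)+\Lambda)$-test to each. It sends the index $G$ of the first accepted candidate in a prefix code of at most $2\log_2G+1$ bits.

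There are at most $\Lambda$ *learners*. Learner $i$ groups the blocks into epochs of $N_i$ blocks, where $N_i$ divides $B$, and has a $(b_i,\sigma_i)$-sketch for length $N_iK$.

**Algorithm**

**Step 1:** Start with uniform weights $\pi_i$ on the learners and a uniform distribution $\hat q_i$ on $\mathcal Q$ for each learner.

**Step 2:** For each block, do the following.

*Step 2.1:* Suppose this is block $h$ of the current epoch of learner $i$. Let $Z_i$ be the sum of $L-\langle\hat q_i,L\rangle$ over the earlier blocks of that epoch. Set

$$q_i=\hat q_i(1-\kappa_{i,h}Z_i),\quad\kappa_{i,h}=\frac{\eta(2-h/N_i)}{4N_i},\quad q=\sum_i\pi_iq_i,\quad\hat q=\sum_i\pi_i\hat q_i.$$

Both terminals know $\hat q$. Only the encoder needs $q$.

*Step 2.2:* Transmit a *plan* of $K$ entries with law $q$, one codebook for each data slot.

*Step 2.3:* Divide the data slots into $2^J$ frames of length $\Lambda$, the leaves of a binary tree. For a node $I$, let $L_I$ be the loss on its slots and $U_I=L_I-\langle q,L_I\rangle$. Put $\phi_{\rm root}=0$ and $p_I=q(1-\phi_I)$. If $I$ has left and right children $I^-,I^+$ at depth $j$, each with $k=2^{-j}K$ slots, put

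$$\phi_{I^-}=\phi_I,\qquad\phi_{I^+}=\phi_I+\kappa jU_{I^-},\qquad a_I=\frac{4\kappa\|U_{I^-}\|_q^2}{\Lambda^2}+\frac{2\Lambda k}K.$$

Send the frames in order, using the plan. Just before $I^+$ begins, apply the $(p_I^{\otimes k},p_{I^+}^{\otimes k},a_I)$-test to its planned entries. On rejection, send an *escape word*, transmit $k$ replacement entries with law $p_{I^+}$, and then resume.

The escape word consists of $\Lambda$ uniform symbols, read afresh from the key for each test. The decoder decodes the $\Lambda$ symbols after a test according to the plan. It infers a rejection if they equal this word.

*Step 2.4:* Send the scores

$$x_i=\langle q_i,L\rangle-\tfrac\eta2\operatorname{Var}_{q_i}(L)+2\Lambda K\chi^2(q_i\|\hat q_i)$$

to precision $1/n$. Using the rounded scores, multiply $\pi_i$ by $e^{-\eta x_i/3}$ and normalize.

*Step 2.5:* If an epoch of learner $i$ has ended, send its sketch. Multiply $\hat q_i$ by $e^{-\eta_i\hat L}$, where $\eta_i=\eta/(8N_i)$, and normalize. Then mix in the uniform distribution with weight $1/n$, as in [2].

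All these weights are valid distributions, since $|\kappa_{i,h}Z_i|\le\eta K/2$ and $|\phi_I|\le2\kappa K\le1/2$. The main point is that an *accepted* test changes the law of the coming selections, as seen by the source, without using a channel symbol.

**Theorem 1:** For every $n\ge2$ and $B\in[1,n]$ there is a code that satisfies, for all $r$ simultaneously,

$$R_r\le C\ln^6n\,\big[B+n\min\{1,m(r+1)/B\}\big]$$

in the finite case, and

$$R_r\le C\ln^6n\,\big[B+n\min\{1,(r+1)/B\}^{\theta_d}\big]$$

in the vector case. The constant depends only on $M$ and $d$.

One may think of $B$ as a budget of control symbols. Control traffic beyond that budget is paid for by gains from following trends in the losses.

*Proof of Theorem 1:* Changing constants, we take $B$ to be a power of two.

### A. The plan stays hidden

Put $\delta=2^{-\Lambda}$, and suppose that a test satisfies

$$P'(P'/P>e^a)\le\delta.\tag{2}$$

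If $A\sim P$, its law restricted to acceptance is $e^{-a}\min\{e^aP,P'\}$. The minimum is dominated by $P'$ and has mass at least $1-\delta$. So acceptance has probability at least $(1-\delta)e^{-a}$, and the accepted list is within $\delta$ of $P'$ in total variation.

For transmissions, (2) follows from Markov's inequality, because $E_{P'}[P'/P]=(1+\chi^2)^k$. The index $G$ is geometric and independent of the accepted candidate. By Jensen's inequality, its mean description length is at most

$$3k\chi^2(p\|\hat q)+3\Lambda+3.\tag{3}$$

For Step 2.3, put $\psi=p_{I^+}/p_I-1$ and $\lambda=K/k\ge2$. Under $p_I$ we have $E\psi=0$, $\lambda|\psi|\le2\kappa jK\le1$ and $E\psi^2\le2\kappa^2j^2\|U_{I^-}\|_q^2$. Thus $E(1+\psi)^\lambda\le1+\lambda^2E\psi^2$. Since $a_I\ge2KE\psi^2+2\Lambda/\lambda$,

$$P'(P'/P>e^{a_I})\le\exp\big(-(\lambda-1)a_I+k\lambda^2E\psi^2\big)\le e^{-\Lambda}.$$

So (2) holds here too.

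Let the *history* contain the source's randomness, all past samples and channel symbols, the codebooks already used, the outcomes of the tests in Step 2.3, and all discarded plan entries.

Define an *ideal run* by two modifications. First, after each transmission or accepted test in Step 2.3, replace the affected entries, by maximal coupling, with entries whose conditional law given the history is exactly $P'$. Second, never mistake data for an escape word.

In the ideal run, the unused entries are conditionally independent given the history, and each has the law last assigned to it. This follows by induction. Using an entry reveals nothing about the others. A test reads only the entries that it revises. An escape exposes only discarded entries, and $G$ is independent of their replacements.

Each coupling fails with probability at most $\delta$. A data frame equals its fresh escape word with probability at most $\delta$. Hence the real and ideal runs differ with probability at most $2n\delta$, which changes the expected redundancy by $O(1)$. We analyze the ideal run. There the history determines the next sample, and the codebook used in a frame $F$ has conditional law $p_F$.

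### B. The cost of a block

Here inner products and norms are those of $L^2(q)$. Let $V=\sum_I\|U_I\|^2$, summed over all nodes. Since $U_I=U_{I^-}+U_{I^+}$,

$$\sum_F(\phi_F,U_F)=\kappa\sum_{I\text{ internal}}(\operatorname{depth}I+1)(U_{I^-},U_{I^+})=\frac\kappa2\Big[V-(J+1)\sum_F\|U_F\|^2\Big].$$

Also $\sum_F\|U_F\|^2\le K\Lambda$. The expected data loss is therefore at most $E[\langle q,L\rangle-\kappa V/2]+1$.

Write $\chi^2=\chi^2(q\|\hat q)$. Since $q\le2\hat q$, we have $\chi^2(p_I\|\hat q)\le2\chi^2+4\|\phi_I\|^2$. Cauchy–Schwarz gives $\|\phi_I\|^2\le\kappa^2J^3V$. A test rejects with probability at most $a_I+\delta$, and the sizes $k$ of the tested lists sum to $JK/2$. By (3), the expected number of control slots in Steps 2.2 and 2.3 is at most the expectation of

$$3K\chi^2+4\Lambda+5\Lambda\sum_I(a_I+\delta)+3JK(\chi^2+2\kappa^2J^3V)\le\frac{\kappa V}4+\Lambda K\chi^2+\frac{\Lambda^3}2.$$

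Step 2.4 takes $O(\Lambda^2)$ slots, and $V\ge\operatorname{Var}_q(L)$. Apart from sketches, the block thus costs at most

$$E\big[\langle q,L\rangle-\eta\operatorname{Var}_q(L)+\Lambda K\chi^2(q\|\hat q)\big]+O(\Lambda^3).\tag{4}$$

### C. Combining the learners

If $\lambda(\max f-\min f)\le1$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives

$$\langle p,f\rangle-\lambda\operatorname{Var}_p(f)\le-\lambda^{-1}\ln\langle p,e^{-\lambda f}\rangle.\tag{5}$$

Write the three terms of the score as $x_i=\mu_i-v_i+2z_i$. Then $\mu_i,v_i,z_i\in[0,K]$, so

$$\tfrac\eta3\operatorname{Var}_\pi(x)\le\eta\operatorname{Var}_\pi(\mu)+\langle\pi,v+z\rangle.$$

By the law of total variance and joint convexity of $\chi^2$, the bracket in (4) is at most

$$\langle\pi,\mu-2v+z\rangle-\eta\operatorname{Var}_\pi(\mu)\le\langle\pi,x\rangle-\tfrac\eta3\operatorname{Var}_\pi(x).$$

Apply (5) and telescope the update of $\pi$. For every $i$, the sum over blocks is at most $\sum x_i+3\eta^{-1}\ln\Lambda+2$.

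Now fix a learner and one of its epochs. Drop the subscript $i$ from $N$, $\kappa_h$ and $\hat q$, and use $L^2(\hat q)$. Let $U_h$ be the centered loss of block $h$, and let $Z_h=U_1+\dots+U_h$. Summation by parts gives

$$\sum_h\kappa_h(Z_{h-1},U_h)=\eta_i\|Z_N\|^2+\frac\eta{8N^2}\sum_{h<N}\|Z_h\|^2-\frac12\sum_h\kappa_h\|U_h\|^2.$$

We have $\kappa_h\le\eta/(2N)$. The middle term therefore covers the penalties $2\Lambda K\kappa_h^2\|Z_{h-1}\|^2$ in the scores. Since $q_i\ge\hat q/2$, the variance term of score $h$ is at least $\eta\|U_h\|^2/4$, which covers the last term.

With $L$ now denoting the loss of the epoch, its scores sum to at most $\langle\hat q,L\rangle-\eta_i\operatorname{Var}_{\hat q}(L)$. By (5), the sketch property and Jensen's inequality, this is at most

$$E_{\rm sketch}\big[-\eta_i^{-1}\ln\langle\hat q,e^{-\eta_i\hat L}\rangle\big]+\eta_i\sigma_i^2.$$

Put $A=(r+1)\ln(n|\mathcal Q|)$, and consider sequences that are constant on epochs and have at most $r$ switches. Step 2.5 gives each of them prior weight at least $e^{-A}$. The logarithmic terms thus sum to at most the estimated loss of any such sequence plus $A/\eta_i$.

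There are at most $e^A$ such sequences. Applying the sketch property epoch by epoch bounds their expected largest estimation error by $A/\eta_i+\eta_i\sigma_i^2B/N_i$. Moving switches to epoch boundaries costs at most $rN_iK$. Omitting control slots can only lower the comparator's loss. Altogether,

$$R_r\le C\Big[B\Lambda^3+\sum_i\frac{b_iB}{N_i}+\min_i\Big\{(r+1)N_iK\Lambda^4\ln(n|\mathcal Q|)+\frac{B\sigma_i^2}{N_i^2K}\Big\}\Big].\tag{6}$$

### D. The sketches

In the finite case, the theorem is trivial for $B<m$. Otherwise use one learner with $N=1$, and let the number of blocks be the largest power of two not exceeding $B/m$. Unbiased rounding of each $L(c)$ to an adjacent integer is an $(O(m\Lambda),1)$-sketch. Then (6) gives the claim.

In the vector case, round samples and codewords to a grid of mesh $1/n$. This costs $O(1)$ in total and makes $\ln|\mathcal Q|=O(\Lambda)$. We use the following form of Matoušek's partition theorem [17].

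> Any $T'\ge s$ points in $\mathbb R^d$ can be divided into at most $s$ groups of at most $4T'/s$ points so that every hyperplane splits at most $C_ds^{1-1/d}$ groups.

Here a group is split if it has points strictly on both sides. For $d=1$, simply sort the points. Repeated points are handled by perturbing and passing to a limit.

Integrating over axis-parallel hyperplanes shows that the diameters of the groups sum to at most $dC_ds^{1-1/d}$. So the groups of diameter above $8dC_ds^{-1/d}$ hold at most $T'/2$ points. Keep the other groups and repeat on these points. Use singletons when fewer than $s$ points remain. Starting from at most $T\le\Lambda n$ points, we obtain $O(s\Lambda)$ groups.

On each group, consider the nonnegative measures that give $1$, $y$ and $|y|^2$ the same integrals as the counting measure. They form a polytope whose vertices have at most $d+2$ atoms. Independently for each group, draw a vertex whose mean is the counting measure. Send its atoms, with weights rounded without bias to multiples of $1/n$. Let $\hat L(c)$ be the resulting integral of $\ell(\cdot,c)$.

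If no bisector of $c$ splits a group, one codeword is nearest throughout that group, and the estimate is exact before rounding. Each other group contributes a centered error of size $O((T'/s)s^{-1/d})$. Each round has $O(s^{1-1/d})$ such groups, and $T'$ at least halves between rounds. Hoeffding's lemma gives

$$b=O(s\Lambda^2),\qquad\sigma^2=O(T^2s^{-(d+3)/d}+1).$$

Use learners $N_i=s=1,2,4,\dots,B$. Then (6) becomes

$$R_r\le C\Lambda^6\Big[B+n\min_i\big\{(r+1)N_i/B+N_i^{-(d+3)/d}\big\}\Big].$$

For $r+1\le B$, take $N_i$ within a factor two of $(B/(r+1))^{d/(2d+3)}$. For larger $r$, use $R_r\le n$. □

## III. Lower Bounds

The next theorem covers all codes. They may use codebooks outside $\mathcal Q$, and their decoders may learn from ordinary data symbols.

**Theorem 2:** Fix $M\ge2$.

1. For each $m\ge3$ there are finite alphabets, a loss in $[0,1]$ and a class of $m$ codebooks for which every code satisfies
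$$R_r\ge c\big[R_0+n\min\{1,m(r+1)/R_0\}\big].$$
2. In the vector case, for each $d\ge1$ and $\theta>\theta_d$, every code satisfies
$$R_r\ge c\big[R_0+n\min\{1,(r+1)/R_0\}^{\theta}\big].$$

Both bounds hold for all $n\ge n_0$ and $0\le r<n$. The constants $c>0$ and $n_0$ depend only on $M$ and, in part 2, on $d$ and $\theta$.

The source will maintain a secret, randomly drifting distribution over quantizers. A decoder that does not sample from this distribution can be exploited. A decoder that does must have received information about it. The distribution has mass only $w$ on the switching comparators, and the cost of that information falls more slowly than $w$. This is why $R_0$ and $R_r$ conflict.

*Proof of Theorem 2:* We prove a general lemma and then construct the two instances.

### A. A general bound

Consider codebooks $Q_0,\dots,Q_{2k}\in\mathcal Q$ and sample distributions $P_g$ indexed by a symmetric set $\mathcal G\subset\{\pm1\}^{2k}$. Suppose that $\mathcal G$ contains the all-ones vector, and contains

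$$g(\xi)=(\xi_1,-\xi_1,\dots,\xi_k,-\xi_k)$$

for at least $99\%$ of the vectors $\xi\in\{\pm1\}^k$.

Suppose each reconstruction has a label $\lambda(\hat y)\in\{0,\dots,2k\}$. Suppose also that each codebook $c$, in $\mathcal Q$ or not, has a distribution $\alpha_c$ on labels and a distribution $\pi_c$ on channel symbols. None of these may depend on $g$.

We call this a *hard family* if there are numbers $\Gamma(g)$, $\gamma,\omega\in(0,1]$ and $0\le\zeta\le\beta/2$ such that the following hold whenever $g\in\mathcal G$ and $Y\sim P_g$.

**(a)** $E\ell(Y,Q_0)\le\Gamma(g)$, and $E\ell(Y,Q_j)\le\Gamma(g)+\beta g_j+\zeta$ for $j\ge1$.

**(b)** For every $c$ and every index $S$ chosen as a function of $Y$,

$$El(Y,c_S)\ge\Gamma(g)+\sum_{j\ge1}\alpha_c(j)(\beta g_j-\zeta)+\gamma(D+\beta\Delta).$$

Here $D$ is the relative entropy of the law of $S$ from $\pi_c$, and $\Delta=\sum_{j\ge1}|P(\lambda(c_S)=j)-\omega\alpha_c(j)|$.

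**Lemma:** For a hard family, let $0<w\le1$ and $u=wn/(r+1)\ge320^2k/\omega^2$. Then every code satisfies

$$(1-w)R_0+wR_r\ge(r+1)\Big[c\min\{\beta u^{3/4}k^{1/4},\sqrt{uk}\}-2\zeta u\Big],\tag{7}$$

where $c>0$ depends only on $\gamma$ and $\omega$.

*Proof:* Put

$$H=\lfloor(\omega/320)\sqrt{u/k}\rfloor,\qquad z=\lceil10\sqrt H\rceil,\qquad\tau=\Big\lfloor\frac n{(r+1)H}\Big\rfloor.$$

Then $w\tau\ge u/(2H)\ge400kz^2/\omega^2$. Divide time into $r+1$ segments, each with $H$ stages of length $\tau$.

In each segment, start $k$ walks $Z_i$ at zero. At the start of each stage, draw a uniform $\xi\in\{\pm1\}^k$ and add $\xi_i$ to $Z_i$, unless that walk has stopped at $\pm z$. The probability that a given walk stops is at most $H/z^2\le1/100$. Define

$$\nu_t(0)=1-w,\qquad\nu_t(2i-1)=\frac w{2k}\Big(1+\frac{Z_i}z\Big),\qquad\nu_t(2i)=\frac w{2k}\Big(1-\frac{Z_i}z\Big).$$

Keep the last value of $\nu_t$ on any leftover slots.

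Let $\|v\|_*=\max_{g\in\mathcal G}\sum_{j\ge1}g_jv_j$. This seminorm is at most the $\ell_1$ norm of the coordinates $j\ge1$. Let $C_t$ be the tuple of the decoder's possible outputs at time $t$, which is determined by $W$ and the earlier channel symbols. Let $\mathcal F_t$ contain the signs drawn so far and all earlier samples and reconstructions.

The source computes $\mu_t=E[\alpha_{C_t}\mid\mathcal F_t]$, chooses $g$ attaining $\|\mu_t-\nu_t\|_*$, and draws $y[t]\sim P_g$.

Use the following comparator. With probability $1-w$, it uses $Q_0$ throughout. Otherwise, in each segment it uses an index $j\ge1$ drawn from the final value of $\nu/w$ in that segment. Later increments of $\nu$ have conditional mean zero, so

$$(1-w)R_0+wR_r\ge\sum_tE\Big[l(y[t],\hat y[t])-\sum_j\nu_t(j)\ell(y[t],Q_j)\Big].$$

Apply (a) and (b) conditionally on $W$, all signs and the earlier samples. Call the resulting terms $D_t$ and $\Delta_t$. Since $\sum_{j\ge1}\mu_t(j)\le w+\|\mu_t-\nu_t\|_*$, the right side is at least

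$$\frac{\gamma\beta}2X+\gamma\sum_tED_t-2\zeta wn,\qquad X=\sum_tE\big[\|\mu_t-\nu_t\|_*+\Delta_t\big].\tag{8}$$

If $X\ge(r+1)H\omega w\tau/(20z)$, then $X\ge c(r+1)u^{3/4}k^{1/4}$ and we are done. Assume otherwise. We show that the reconstructions then reveal most of the signs.

Fix a stage, and let $x$ be its contribution to $X$. Let $N_j$ count its reconstructions with label $j\ge1$, and put $\mu'_t(j)=P(\lambda(\hat y[t])=j\mid\mathcal F_t)$. By Jensen's inequality, $E\sum_{j\ge1}|\mu_t'(j)-\omega\mu_t(j)|\le E\Delta_t$. The martingale errors $N_j-\sum_t\mu'_t(j)$ therefore have total variance at most $w\tau+x$. Hence

$$E\|N-\omega\tau\nu\|_*\le x+\sqrt{2k(w\tau+x)}\le2x+2\sqrt{kw\tau}.$$

Given the earlier signs, $\nu$ is a known function $\nu^\xi$ of the current ones. Choose $\hat\xi$ to minimize $\|N-\omega\tau\nu^{\hat\xi}\|_*$ subject to $g(\hat\xi)\in\mathcal G$. Suppose $g(\xi)\in\mathcal G$, and let $\hat\xi$ be wrong on $k'$ unstopped walks. Testing against $g(\xi)$ gives

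$$\frac{2wk'}{kz}\le\|\nu^\xi-\nu^{\hat\xi}\|_*\le\frac2{\omega\tau}\|N-\omega\tau\nu^\xi\|_*.$$

The expected fraction of wrong signs is thus at most

$$\frac2{100}+\frac z{\omega w\tau}\big(2x+2\sqrt{kw\tau}\big).$$

Averaged over stages, this is at most $0.02+0.1+0.1<1/4$.

The reconstructions are functions of $W$ and the channel symbols. The chain rule, the binary Fano inequality and concavity of the binary entropy $h_2$ give

$$I(\text{signs};S[1],\dots,S[n]\mid W)\ge(r+1)Hk\,(\ln2-h_2(1/4))\ge(r+1)Hk/8.$$

This information is at most $\sum_tED_t$, because $\pi_{C_t}$ depends only on $W$ and the earlier symbols. Substituting in (8) proves (7). □

### B. The finite instance

Samples are pairs $(a,g)\in\{1,\dots,M\}\times\{-1,0,1\}^m$. Reconstructions are pairs $(\hat a,j)$ with $1\le\hat a\le M$ and $0\le j<m$. Set

$$l=\tfrac12\mathbf 1\{a\ne\hat a\}+\tfrac14+\tfrac18g_j,\qquad Q_j=((1,j),\dots,(M,j)).$$

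For $2k<m$, take $\mathcal G=\{\pm1\}^{2k}$ and set the other coordinates of $g$ to zero. Under $P_g$, let $a$ be uniform. The label of $(\hat a,j)$ is $j$ if $j\le2k$ and zero otherwise. Let $\alpha_c$ be the empirical distribution of the labels in $c$, and let $\pi_c$ be uniform.

Let $v$ be the total variation distance of the law of $S$ from uniform. The first coordinate is reconstructed correctly with probability at most $\sum_s\min\{P(S=s),1/M\}=1-v$. So

$$El\ge\tfrac14+\tfrac18\sum_{j\ge1}\alpha_c(j)g_j+\tfrac v4.$$

Also $D\le2Mv$ and $\Delta\le2v$. The family is therefore hard, with $\Gamma=1/4$, $\beta=1/8$, $\zeta=0$, $\omega=1$ and $\gamma=1/(9M)$. Taking the largest allowed $k$ makes the right side of (7) at least $c(r+1)\min\{u,\sqrt{um}\}$ for $u\ge320^2$.

### C. The vector instance

We use unnormalized square error in a large fixed cube. Rescaling to $[0,1]^d$ changes only constants. Fix $\epsilon\in(0,1)$. Constants may depend on $d$, $M$ and $\epsilon$.

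*1) A source with many optimal quantizers.* Write a pair of codewords as $v\pm\rho e$, where $|e|=1$ and $\rho\ge0$, and put $b=e\cdot v$. Their bisector is $e\cdot y=b$. We identify $(e,b)$ with $(-e,-b)$. For a centered $Y$, put $A(e,b)=E|e\cdot Y-b|$ and $a(b)=\sqrt{1+b^2}$. Expanding the squares gives

$$E\ell(Y,c)-E|Y|^2+1=|v-be|^2+(\rho-A)^2+a(b)^2-A^2.\tag{9}$$

The Student density proportional to $(1+|y|^2)^{-(d+2)/2}$ has marginals $\frac12(1+b^2)^{-3/2}$, so it has $A=a$. We now give it compact support.

For large $R$, put $p=P(|Y|>R)$ and $T(b)=E[|Y_1-b|;|Y|>R]\ge p|b|$. Let $0\le\chi\le1$ be smooth and even, equal to one on $[-2,2]$ and supported in $[-3,3]$. Put $\tilde T=\chi T+(1-\chi)p|b|\le T$.

The function $G=\tilde T''/2$ is smooth, even and supported in $[-3,3]$. It has integral $p$, and it tends to zero with all derivatives as $R\to\infty$. The radial function on $\mathbb R^d$ with Fourier transform $\hat G(|\cdot|)$ has marginals $G$. It tends to zero uniformly, and by the Paley–Wiener theorem it is supported in $|y|\le3$.

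Add this function to the Student density restricted to $|y|\le R$. For a fixed large $R$, the result is a bounded radial probability density $f_*$ that is bounded away from zero on $|y|\le3$. It has

$$A_*=a-T+\tilde T\le a,\quad\text{with equality for }|b|\le2.$$

*2) Local perturbations.* For small $s$, put

$$s'=s^{1+\epsilon/2},\qquad h=s^{1+\epsilon},\qquad\beta=s^{(d+3)/2+3\epsilon}.$$

Fix a unit vector $e_0$ and put $b_0=1$. Take $\Theta(s^{1-d})$ unit vectors within $1/4$ of $e_0$, at mutual distances at least $s$. For each, take one offset in every interval $[2is,2is+s]\subset[0,1/4]$, to be chosen below. Dropping one pair if necessary, we obtain $(e_j,b_j)$ for $1\le j\le2k$, with $k=\Theta(s^{-d})$.

Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$ and with vanishing moments of orders $0,\dots,P-1$. Here $P$ is a large constant. Let $\varkappa$ be a smooth radial probability density on $\mathbb R^{d-1}$, supported in the ball of radius $1/4$ (omit it if $d=1$). With $\perp$ denoting projection orthogonal to $e_j$, set

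$$\psi_j(y)=\varphi''\big((e_j\cdot y-b_j)/h\big)\,\varkappa(y^\perp),\qquad0\le j\le2k.$$

These functions integrate every affine function to zero. For $j\ge1$, they are supported in $|y|\le1/2$. Integrating twice by parts along $e_j$ gives $\int\psi_j(y)|e\cdot y-b|\,dy=2h^2w_j(e,b)$, where, with $t=e\cdot e_j$,

$$w_j(e,b)=|t|\int\varkappa(y^\perp)\,\varphi\Big(\frac{b-tb_j-e^\perp\cdot y^\perp}{th}\Big)dy^\perp$$

and $w_j=0$ when $t=0$. Thus $w_j(e_j,b_j)=1$, $|w_j|\le C$, and $w_j=0$ for $|b|\ge2$.

Let $O_j$ be the set where $|e-e_j|+|b-b_j|\le4s'$. These sets are disjoint for small $s$. We claim that

$$|w_j|+|\partial_bw_j|\le\beta/k\quad\text{outside }O_j.\tag{10}$$

If $|e^\perp|<s'$, both terms vanish outside $O_j$. If $|e^\perp|\ge s'$, integrate along $e^\perp$ and expand the marginal of $\varkappa$ by Taylor's theorem. The vanishing moments bound both terms by $C(h/s')^{P+1}/s'$, which proves (10) for large $P$.

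Put $m_j=\max_{e,b}a(b)w_j(e,b)\in[1,C]$ and $W_j=aw_j/m_j$. Then $W_j\le1$, with equality somewhere in $O_j$. With $g_0=0$, define

$$f_g=f_*+\frac\beta{4h^2}\sum_{j=0}^{2k}(2-g_j)\frac{\psi_j}{m_j},\qquad\text{so that}\qquad A_g=A_*+\frac\beta{2a}\sum_{j=0}^{2k}(2-g_j)W_j.\tag{11}$$

*3) Choosing the offsets.* We must make $f_g$ nonnegative. For $j\ge1$, draw the offsets independently. Give $b_j$ a density proportional to $m_j$, regarded as a function of $b_j$, times a fixed smooth bump rescaled to its interval. The factor $m_j$ cancels in $E[\psi_j(y)/m_j]$, and the vanishing moments make this mean $O((h/s)^P)$.

Fix $y$ and $g\in[-1,1]^{2k}$. At most one index $j\ge1$ per direction can contribute to the first sum in (11). That sum therefore has $O(s^{1-d})$ independent bounded terms, and its mean is $O(1)$. By Hoeffding's inequality, its magnitude exceeds $s^{-(d-1)/2-\epsilon/2}$ with probability at most $2\exp(-cs^{-\epsilon})$.

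The sum has a Lipschitz constant polynomial in $1/s$. A union bound over a net gives

$$\sup|f_g-f_*|\le s^{\epsilon/2}\tag{12}$$

with probability $1-o(1)$, uniformly in $g$. By averaging, we can fix offsets for which (12) holds for $g=0$, for $g=\pm(1,\dots,1)$, and for both $\pm g(\xi)$ for $99\%$ of all $\xi$. The nonzero vectors in this list form $\mathcal G$. For small $s$, all these $f_g$ are centered probability densities.

*4) Two codewords with nearest-neighbor encoding.* By (10) and (11),

$$a^2-A_g^2=-\beta(2-g_j)W_j+O(\beta^2)\quad\text{on }O_j,$$

while $a^2-A_g^2\ge-C\beta^2$ outside all the $O_j$. Hyperplanes in $O_0$ miss the ball $|y|\le1/2$, so $A_g$ does not depend on $g$ there. Put

$$\Gamma(g)=E_g|Y|^2-1+\min_{O_0}(a^2-A_g^2).$$

The minimum equals $-2\beta+O(\beta^2)$. Let $Q_0$ attain it, with $v=be$ and $\rho=A_g$. For $j\ge1$, let $Q_j$ use a maximizer of $W_j$, with $v=be$ and $\rho=a(b)$. Then (9) gives (a) with $\zeta=C\beta^2$.

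Say that a pair is *locked to $j$* if its bisector lies in $O_j$ and $|v-be|^2+(\rho-a(b))^2\le s'^2$. Its codewords then lie within $Cs'$ of $(b_j\pm a(b_j))e_j$. For different $j$, these points are at least $cs$ apart. We may therefore give label $j$ to all codewords of pairs locked to $j$, and label zero to all other points. Let $\alpha_c$ be concentrated at $j$ for a pair locked to $j$, and at zero otherwise.

The probability of one side of the bisector is $(1+\partial_bA_g)/2$. Let $\delta_g$ be its difference from the value at $g=0$. This difference is zero on $O_0$ and $O(\beta^2)$ outside all the $O_j$.

For a direction occurring in $O_j$, we have $W_j\le1$ and $|\partial_b^2W_j|\le Ch^{-2}$ for all $b$. Taylor's theorem then gives $(\partial_bW_j)^2\le Ch^{-2}(1-W_j)$. Since $\beta\le h^2$,

$$\delta_g^2\le C\beta(1-W_j)+C\beta^2\quad\text{on }O_j.$$

Let $\mathcal E=E_g\ell(Y,c)-\Gamma(g)$. By (9) and $\beta=o(s'^2)$, there are three cases:

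- If $c$ is locked to $j\ge1$, then $\mathcal E\ge\beta g_j+\beta(1-W_j)-C\beta^2$.
- If $c$ is locked to zero, then $\mathcal E\ge0$ and $\delta_g=0$.
- If $c$ is not locked, then $\mathcal E\ge\beta$ and $\delta_g^2\le C\beta$.

*5) All $M$ and all encoders.* Put $\omega=1/(M-1)$. Let $P_g$ give weight $\omega$ to $f_g$ and weight $\omega$ to each remote point $100iRe_0$, $1\le i\le M-2$. Append these points to each $Q_j$. The parameters of the family are the preceding $\Gamma,\beta,\zeta$ multiplied by $\omega$.

Call $c$ *regular* if its nearest-neighbor loss, under the mixture built from $f_*$, is at most $\omega(E_*|Y|^2-3/4)$. By (12), an irregular codebook has excess loss bounded below by a positive constant under every $P_g$. For such $c$, concentrate $\alpha_c$ at zero and take $\pi_c$ uniform. Then (b) holds for small $\gamma$.

A regular codebook has a codeword within $R$ of each remote point. Its loss on $f_*$ is below the variance of $f_*$, so at least two codewords serve that component. They lie within $4R$ of the origin. This accounts for all $M$ codewords.

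For the two central codewords, (9) gives $(\rho-A_*)^2\le1/4$ and $A_*^2-b^2\ge3/4$. Hence $\rho\ge1/3$ and $|b|\le R$. Since $A_*-|b|=2E_*(Y_1-|b|)_+$, both central cells have probability bounded below by a constant.

Define $\alpha_c$ from the central pair. Let $\pi_c$ be the law of the nearest-neighbor index at $g=0$. By (12), its entries are bounded below by a constant.

Suppose the encoder departs from the nearest neighbor within the central pair with probability $p_1$, and in any other way with probability $p_2$. A departure of the first kind costs $4\rho|e\cdot Y-b|$, and $e\cdot Y$ has bounded density under $f_g$. A departure of the second kind costs at least one. The additional loss is thus at least $cp_1^2+p_2$.

Bounding relative entropy by $\chi^2$ gives $D\le C(\delta_g^2+p_1^2+p_2)$. Also $\Delta\le2p_2$ for locked pairs, and $\Delta\le1$ otherwise. Each of the three cases above now yields (b), for a small constant $\gamma$ and $\zeta=O(\beta^2)$. The family is hard.

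Finally, for large $u$, choose $s$ so that $s^{(d+3)/2+3\epsilon}=\epsilon_0(s^{-d}/u)^{1/4}$. Then $k=o(u)$, so the lemma applies. The bracket in (7) is at least $(c\epsilon_0-C\epsilon_0^2)\sqrt{uk}$. For a small constant $\epsilon_0$, this is at least

$$c'\,u^{(2d+3+6\epsilon)/(3d+6+12\epsilon)}.$$

As $\epsilon\to0$, the exponent tends to $1/(1+\theta_d)$. Fix $\epsilon$ so that it is at least $1/(1+\theta)$.

### D. The trade-off

In both instances $R_r\ge R_0\ge0$, as a constant source shows (take $g=0$ in the finite instance). Put

$$F(u)=\min\{u,\ m^{\theta/(1+\theta)}u^{1/(1+\theta)}\},$$

with $\theta=1$ in the finite instance and $m=1$ in the vector instance. We have proved that, for constants $c>0$ and $u_0\ge1$,

$$R_0+wR_r\ge c(r+1)F(u)\quad\text{whenever }w\le1\text{ and }u=\frac{wn}{r+1}\ge u_0.\tag{13}$$

Take the least $u\ge u_0$ with $c(r+1)F(u)\ge2R_0$. Since $F(u)/u=\min\{1,m/F(u)\}^\theta$, we have

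$$F(u)/u\ge c'\min\{1,m(r+1)/R_0\}^\theta.$$

It remains to show that $R_r\ge c''nF(u)/u$. Put $w=u(r+1)/n$.

- If $w\le1$, then (13) gives $R_r\ge cnF(u)/(2u)$.
- If $w>1$ and $u>u_0$, then $nF(u)/u\le(r+1)F(u)=2R_0/c\le2R_r/c$.
- If $w>1$ and $u=u_0$, then $r+1>n/u_0$. Apply (13) with weight one and $\lfloor n/u_0\rfloor$ segments. Monotonicity in $r$ gives $R_r\ge c''n$.

Averaging this bound with $R_r\ge R_0$ completes the proof. □

## IV. Conclusion

When a source reacts to its reconstructions, a zero-delay code cannot be nearly optimal for all numbers of switches. Its redundancy against a fixed quantizer acts as a communication budget, and that budget determines its best performance against every switching comparator through (1). We proved this for a known horizon and a hidden shared key. The result holds up to logarithms for worst-case classes of at least three quantizers, and up to $n^{o(1)}$ for square-error vector quantizers of every fixed size $M\ge2$ and dimension. Removing these factors, and replacing the rejection search by an efficient procedure, remain open.

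## References

[1] S. S. Kozat and A. C. Singer, "Universal randomized switching," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[3] S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster, "Online convex optimisation: The optimal switching regret for all segmentations simultaneously," arXiv:2405.20824, 2024.

[4] A. Daniely and Y. Mansour, "Competitive ratio vs regret minimization: Achieving the best of both worlds," in *Proc. ALT*, 2019.

[5] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[6] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] A. György, T. Linder, and G. Lugosi, "Tracking the best quantizer," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

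[8] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] V. Kanade, Z. Liu, and B. Radunović, "Distributed non-stochastic experts," arXiv:1211.3212, 2012.

[11] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," in *Proc. NeurIPS*, 2021.

[12] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar, "A few experts suffice: Near-optimal (private) online learning with limited subscriptions," arXiv:2612.28113, 2026.

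[15] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[16] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[17] J. Matoušek, "Efficient partition trees," *Discrete Comput. Geom.*, vol. 8, 1992.
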